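\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}

\title{Similar and Dissimilar Pairs in Adversarial Pre-Training:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial contrastive learning is used to pre-train robust representations. For two-layer networks on sparse-coded data, the main theorem of \citet{xing2024} gives the adversarial loss of similar pairs and of dissimilar pairs. We give a short, elementary proof. A moment bound for a single hidden node shows that, up to a small error, the attack subtracts the norm of one explicit vector from the noiseless margin. Both parts of the theorem follow by convexity. Like the original proof, ours uses a well-conditioned weight matrix. We show that (i) this condition, which the printed statement omits, cannot be removed; (ii) once it is imposed, the entrywise hypotheses of the theorem can be.
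\end{abstract}

\section{Introduction}

A representation learned by adversarial contrastive training tends to stay robust in later tasks \citep{kim2020}. \citet{xing2024} explain this by \emph{feature purification}: an attacker gains less when each hidden node responds to few features. Their central result on contrastive learning, Theorem 5.2, compares the adversarial loss with the best clean loss. Up to a remainder $O(\psi)$, an attack of strength $\epsilon$ costs $\Theta(\epsilon)$ on similar pairs and $\Theta(\epsilon k^{3/2}/d)+\Theta(\epsilon\alpha^2\sqrt d)$ on dissimilar pairs. Here $d$ is the dimension, $k$ is the sparsity, and $\alpha$ measures how much the nodes mix features.

Their proof rests on four lemmas about the hidden nodes. One is a small-ball estimate with three regimes, which uses a non-uniform Berry--Esseen inequality. The remainder comes from a truncation argument for supervised learning. Active features, inactive features and noise are then analyzed entry by entry, once for each kind of pair.

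This paper makes three contributions.

(1) We replace the four lemmas by one moment bound, and the entrywise analyses by one operator-norm calculation that serves both kinds of pairs. No normal approximation, small-ball estimate or truncation is needed. The error in this step is also free of the width of the network. (Section~\ref{sec:pur})

(2) We deduce both formulas of the theorem, with the same remainder. This includes the lower bound on the clean loss over the whole network class, which the original proof leaves implicit. (Sections~\ref{sec:opt} and~\ref{sec:pairs})

(3) The original proof assumes that the eigenvalues of the Gram matrix of the weights are bounded above and below, although the statement does not. We assume only that their ratio is bounded, and show that the statement is false if the assumption is simply dropped. (Section~\ref{sec:disc})

\section{Related Works}

\paragraph{Feature purification}
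The notion is due to \citet{allen2020}. The closest work is \citet{xing2024}, whose proof is the only earlier one we know of. We keep three of its ideas: the activated nodes are typically those containing an active feature, the attack is explicit once the activation pattern is frozen, and the pseudo-inverse layer then reproduces the active features. That thresholding recovers the support of a sparse code is older \citep{arora2015,nguyen2018}.

\paragraph{Adversarial training}
\citet{goodfellow2015} observed that a gradient attack on a linear model subtracts a norm from the margin. \citet{sulam2020} and \citet{muthukumar2022} derive robustness from the stability of the set of inactive units. Lemma~\ref{lem:node} is a simple statement of that kind.

\paragraph{Contrastive learning}
\citet{wen2021} and \citet{liao2026} analyze contrastive training dynamics under sparse coding. \citet{liu2025} bound a downstream adversarial loss in terms of an adversarial contrastive loss. We use none of these results.

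\section{Model Setups}

We recall the contrastive model of \citet{xing2024}. Asymptotic notation refers to $d\to\infty$ and is uniform over nodes and networks, and $a\ll b$ means $a=o(b)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Data Generation Model}

An observation is $Z=MX+\xi\in\R^d$, where $M$ is orthogonal. The set of active features is $\cX=\{i:X_i\neq0\}$.

\begin{assumption}[Sparse coding model]\label{ass:x}
Let $2\le k\ll d$ and fix $\zeta>0$.

(1) The $X_i$ are i.i.d.\ and symmetric, with $|X_i|\in\{0\}\cup[k^{-1/2},1]$, $p:=P(X_i\ne0)=\Theta(k/d)$ and $\E X_i^2=\Theta(1/d)$.

(2) The noise $\xi\sim N(0,\zeta^2I_d/d)$ is independent of $X$.
\end{assumption}

The original conditions on the first and third moments are not needed. The second view is $Z'=MX'+\xi'$, with fresh noise $\xi'$. A similar pair has label $y=1$ and $X'=X$. A dissimilar pair has label $y=-1$, and $X'$ is an independent copy of $X$.

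\subsection{Two-Layer Neural Network}

A network has weights $W\in\R^{d\times H}$, intercepts $b\in\R^H$ and the coordinatewise activation $\sigma(v,e)=v1\{|v|\ge e\}$. Its output layer is $A=\tau W^+$, where $W^+$ is the pseudo-inverse and $\tau>0$ is fixed. The score of a pair is
\[
g(z,z')=\big\langle A^\top\sigma(W^\top z,b),\,A^\top\sigma(W^\top z',b)\big\rangle .
\]
Let $U=M^\top W$, with columns $U_h$. The next definition is Definition 4.1 of \citet{xing2024}, with $m$ in place of their $m^*$.

\begin{definition}\label{def:M}
Fix $H\gg d$ and $m=o(d/k)$. The class $\cM$ consists of the networks $(W,b)$ such that:

(1) $1\le\|U_h\|_0\le m$ for every $h$;

(2) the non-zero entries of $U$ have magnitude $\Theta(\gamma)$ for a common $\gamma$, and one sign in each row;

(3) for every $h$,
\[
\frac{\|U_h\|}{\sqrt d}\ll\frac{\|U_h\|}{\sqrt{k\|U_h\|_0}\,\log d}\ll b_h\ll\frac{\|U_h\|}{\sqrt{k\|U_h\|_0}}.
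\]
\end{definition}

We call a network \emph{well conditioned} if $U$ has rank $d$ and $\kappa:=\|U\|\,\|U^+\|=O(1)$. This follows from the assumption on the eigenvalues of $UU^\top$ made in the original proof \citep[Appendix F.4]{xing2024}.

\subsection{Adversarial Training}

The loss is $l(z,z',y)=\log(1+e^{-yg(z,z')})$. The fast gradient attack of strength $s$ is $\delta=s\nabla_zl/\|\nabla_zl\|$, with $\delta=0$ if the gradient vanishes. Put
\[
L^y_s(W,b)=\E\,l(Z+\delta,Z',y),
\]
so that $L_0^y$ is the clean loss. Throughout, the attack strength and the remainder are those of \citet[Theorem 5.2 and Appendix F.3]{xing2024}:
\[
\epsilon=\Theta\Big(\frac1{\sqrt{mk}\,\log d}\Big),\qquad
\psi=\frac{Hm^3k^3\log^2k}{d^2}+\sqrt{\frac kd}.
\]
Since the theorem involves all of $\cM$, the $m$ in $\psi$ is the sparsity bound of the class. We also put
\[
q=\frac{m^3k^3}{d^2},\qquad \eta=dq+\frac1{\sqrt d},\qquad\text{so that}\qquad Hq+\eta=O(\psi).
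\]
A rotation by $M^\top$ preserves the scores and the law of the noise, and commutes with the attack. We therefore take $M=I_d$ and $W=U$ from now on.

\section{Feature Purification}\label{sec:pur}

This section reduces the network to a noiseless linear model. The proofs of the three lemmas and of the theorem are in Appendix~\ref{app:main}.

\subsection{Screen Out Noise}

Define diagonal $H\times H$ matrices by
\[
D(z)_{hh}=1\{|U_h^\top z|\ge b_h\},\qquad D_{hh}=1\{U_{ih}\ne0\text{ for some }i\in\cX\}.
\]
Thus $D(z)$ is the actual activation pattern and $D$ is the ideal one. Let $J_h=1$ if $U_{ih}\neq0$ for at least two $i\in\cX$, or if $|U_h^\top\xi|\ge b_h/2$. Otherwise let $J_h=0$. Primes denote the same objects for the second view.

\begin{lemma}\label{lem:node}
Let $(W,b)\in\cM$ and $Q=1+\|X\|^2+\|X'\|^2+\|\xi\|^2+\|\xi'\|^2$. For large $d$ and every $h$:

(1) if $J_h=0$, then $D(Z+\delta)_{hh}=D_{hh}$ for all $\|\delta\|\le\epsilon$;

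(2) $\E[J_hQ]=O(q)$.
\end{lemma}

We never ask whether two active features in one node cancel. Their meeting is already rare enough, and this is why no small-ball estimate is required.

\subsection{One Norm Measures Robustness}

Put $B(z)=UD(z)U^+$, $B=UDU^+$ and $\ell(t)=\log(1+e^{-\tau^2t})$. Then
\begin{equation}\label{eq:margin}
l(z,z',y)=\ell\big(y\,z^\top B(z)B(z')^\top z'\big).
\end{equation}
We call the argument of $\ell$ the \emph{margin}. The function $\ell$ is positive, decreasing, convex and $\tau^2$-Lipschitz. If $x$ is supported on $\cX$, then $DU^\top x=U^\top x$. Hence
\begin{equation}\label{eq:fix}
B^\top x=UU^+x,\quad\text{which equals $x$ when $U$ has rank $d$.}
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $(W,b)\in\cM$ be well conditioned. Then $\E\|B\|_F^2=O(mk)$, and for $y=\pm1$ and $s\in\{0,\epsilon\}$,
\[
L^y_s(W,b)=\E\,\ell\big(yX^\top X'-s\|BX'\|\big)+O(\eta).
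\]
\end{lemma}

The proof charges each node with $J_h=1$ the norm of its rank-one contribution to $B(z)$. The sum of these norms over all nodes is at most $\kappa^2d$, whatever the width.

\section{Purification in Contrastive Learning}

\subsection{Optimal Clean Loss}\label{sec:opt}

By Lemma~\ref{lem:reduce}, a well-conditioned network has clean loss close to $\E\,\ell(yX^\top X')$. No network in the class does much better.

\begin{lemma}\label{lem:opt}
Every $(W,b)\in\cM$, well conditioned or not, satisfies $L_0^y(W,b)\ge\E\,\ell(yX^\top X')-O(\psi)$ for $y=\pm1$.
\end{lemma}

\subsection{Similar vs Dissimilar Pairs}\label{sec:pairs}

\paragraph{Intuition}
By \eqref{eq:fix}, the vector $BX'$ agrees with $X'$ on $\cX$. Its other coordinates come from mixing, and they vanish when each node contains one feature. For a similar pair, the part on $\cX$ is all of $X$, so mixing changes the norm by at most a constant factor. For a dissimilar pair, the part on $\cX$ is small, so mixing can dominate.

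\paragraph{Theory}
In our notation, the entrywise hypotheses of \citet[Theorem 5.2]{xing2024} are that $|\cX|=\Theta(k)$, $\alpha=o(d^{-1/2})$ and
\begin{equation}\label{eq:alpha}
|B_{ij}|=\Theta(\alpha)\quad(i\notin\cX,\ j\in\cX),\qquad
|B_{ij}|=\Theta(\alpha^2)\quad(i,j\notin\cX,\ i\ne j).
\end{equation}
Their conclusions are \eqref{eq:sim} and \eqref{eq:dis} below, which we prove whether or not \eqref{eq:alpha} holds.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:x}, let $(W,b)\in\cM$ be well conditioned. For $y=\pm1$,
\begin{equation}\label{eq:both}
L^y_\epsilon(W,b)=L^y_0(W,b)+\Theta\big(\epsilon\,\E\|BX'\|\big)+O(\eta),
\qquad L_0^y(W,b)=\inf_{\cM}L_0^y+O(\psi).
\end{equation}
Consequently, for any $0\le\alpha=o(d^{-1/2})$,
\begin{align}
L^{+1}_\epsilon(W,b)&=\inf_{\cM}L_0^{+1}+\Theta(\epsilon)+O(\psi),\label{eq:sim}\\
L^{-1}_\epsilon(W,b)&=\inf_{\cM}L_0^{-1}+\Theta(\epsilon k^{3/2}/d)+\Theta(\epsilon\alpha^2\sqrt d)+O(\psi).\label{eq:dis}
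\end{align}
\end{theorem}

Here, as in the original, both $\Theta$-terms of \eqref{eq:dis} are themselves $O(\psi)$. So \eqref{eq:dis} alone does not exhibit a dependence on $\alpha$. What the two terms describe is the size of the attack term in \eqref{eq:both}, and we prove this reading too.

\begin{proposition}\label{prop:terms}
Let $(W,b)\in\cM$ be well conditioned, $y=-1$ and $k^2=O(d)$. Fix $\cX$ of size $\Theta(k)$ satisfying \eqref{eq:alpha}, and put $r=k^{3/2}/d+\alpha^2\sqrt d$. Then $\E_{X'}\|BX'\|=\Omega(r)$. If moreover $B_{ii}=O(r)$ for $i\notin\cX$, then $\E_{X'}\|BX'\|=\Theta(r)$.
\end{proposition}

The original calculation uses both side conditions: it sums a geometric series in $k^2/d$ and takes $B_{ii}=O(\alpha^2)$. Theorem~\ref{thm:main} needs neither.

\subsection{Discussion}\label{sec:disc}

The assumption on conditioning belongs in the statement of the theorem.

\begin{proposition}\label{prop:counter}
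There are data satisfying Assumption~\ref{ass:x} and networks in $\cM$ of rank $d$ such that $\psi\to0$ and \eqref{eq:alpha} holds with $\alpha=0$ for every $\cX$, but $L_\epsilon^y(W,b)-\inf_\cM L_0^y\to\infty$ for both labels.
\end{proposition}

The choice $\alpha=0$ is forced if $\psi$ is to vanish, as \citet{xing2024} intend. Indeed, if \eqref{eq:alpha} holds with $\alpha>0$ and $\cX\neq\emptyset$, then no row of $B$ is zero. Hence no row of $UD$ is zero, and $d\le m\operatorname{tr}D$. But $\E\operatorname{tr}D\le Hmp$. If this event has probability bounded below, then $Hm^2k=\Omega(d^2)$, and so $\psi=\Omega(1)$. The first formula in \eqref{eq:both} remains useful for such wide networks, because $\eta$ does not involve $H$.

\section{Conclusion}

The effect of the attack on both kinds of pairs is governed by $\epsilon\|BX'\|$. Proving this takes a moment bound for one node, the triangle inequality and convexity. We have not revisited the supervised and downstream results of \citet{xing2024}. A natural next step is a remainder for dissimilar pairs that is smaller than the attack term.

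\appendix
\bigskip
\noindent The appendix has two parts:
\begin{itemize}
\item Section~\ref{app:main}: the complete proof of Theorem~\ref{thm:main}.
\item Section~\ref{app:props}: the two propositions, on which the theorem does not depend.
\end{itemize}

\section{Proof for the Main Theorem}\label{app:main}

Since $|X_i|\le1$, we have $\E\|X\|^4\le(\E\|X\|^2)^2+\E\|X\|^2=O(1)$. Hence $\E Q^2=O(1)$.

\subsection{Proof for Section~\ref{sec:pur}}

\begin{proof}[Proof of Lemma~\ref{lem:node}]
Definition~\ref{def:M} and the choice of $\epsilon$ give, for large $d$,
\[
2\epsilon\|U_h\|\le b_h\le\frac{|U_{ih}|}{2\sqrt k}\qquad\text{whenever }U_{ih}\ne0.
\]
Suppose $J_h=0$. Then $|U_h^\top(\xi+\delta)|<b_h$. Also $U_h^\top X=0$ if $D_{hh}=0$, and $|U_h^\top X|\ge2b_h$ if $D_{hh}=1$. This proves (1).

For (2), let $N=U_h^\top\xi/(\epsilon\|U_h\|)$, a centered Gaussian with variance $O(mk\log^2d/d)$. Then
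\[
J_h\le N^6+\sum_{i<j:\ U_{ih}U_{jh}\neq0}1\{X_iX_j\ne0\}.
\]
Each event in the sum has probability $p^2$. Conditionally on it, $Q$ has mean $O(1)$, because the coordinates of $X$ are independent and bounded by $1$. Applying Cauchy--Schwarz to $N^6Q$, we get
\[
\E[J_hQ]=O\Big(\frac{m^3k^3\log^6d}{d^3}+m^2p^2\Big)=O(q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
The matrices $B$, $B'$ and $B(z)$ have norm at most $\kappa$. Each is a sum of some of the matrices $U_hU_h^\top(UU^\top)^{-1}$, whose norms are at most $w_h:=\|U_h\|^2\|U^+\|^2$. We have $\sum_hw_h=\|U\|_F^2\|U^+\|^2\le\kappa^2d$. Since $\E D_{hh}\le mp$,
\[
\E\|B\|_F^2\le\|U^+\|^2\,\E\|UD\|_F^2=\sum_hw_h\,\E D_{hh}=O(mk).
\]
Put $T=\sum_hw_h(J_h+J_h')$. Lemma~\ref{lem:node}, applied to both views, gives for all $\|\delta\|\le\epsilon$
\begin{equation}\label{eq:T}
\|B(Z+\delta)-B\|\le T,\qquad\|B(Z')-B'\|\le T,\qquad\E[TQ]=O(dq).
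\end{equation}
As $\ell$ is Lipschitz, it suffices to show that the attacked margin differs from $yX^\top X'-s\|BX'\|$ by $O(\eta)$ in mean absolute value.

\emph{Activation patterns.} Let $v=B(Z)B(Z')^\top Z'$ and $\bar v=BB'^\top Z'$. Almost surely $B(\cdot)$ is constant near $Z$, so by \eqref{eq:margin} the attack is $\delta=-ysv/\|v\|$, or $0$ if $v=0$. Using \eqref{eq:T} in each step, the attacked margin is
\begin{align*}
y(Z+\delta)^\top B(Z+\delta)B(Z')^\top Z'
&=yZ^\top v-s\|v\|+O(TQ)\\
&=yZ^\top\bar v-s\|\bar v\|+O(TQ).
\end{align*}
The first step replaces $B(Z+\delta)$ by $B(Z)$, which is within $2T$ of it. The second uses $\|v-\bar v\|\le2\kappa T\|Z'\|$. The error has mean $O(dq)$.

\emph{Noise.} By \eqref{eq:fix}, $B^\top X=X$ and $B'^\top X'=X'$. Therefore
\[
Z^\top\bar v-X^\top X'=\xi^\top\bar v+\xi'^\top B'X,\qquad \bar v-BX'=BB'^\top\xi'.
\]
In each of $\xi^\top\bar v$ and $\xi'^\top B'X$, the noise is independent of the other factor, whose norm has mean $O(1)$. So both have mean absolute value $O(d^{-1/2})$. Finally,
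\[
s\,\E\|BB'^\top\xi'\|\le\epsilon\kappa\zeta\sqrt{\E\|B'\|_F^2/d}=O\big(\epsilon\sqrt{mk/d}\big)=O(d^{-1/2}).\qedhere
\]
\end{proof}

\subsection{Proof for Contrastive Learning}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Let $y=-1$. The score is odd in $Z'$, which is symmetric and independent of $Z$. Convexity gives $L_0^{-1}\ge\ell(0)$. Since $\E(X^\top X')^2=O(1/d)$, we have $\ell(0)=\E\,\ell(-X^\top X')+O(d^{-1/2})$.

Let $y=1$, and let $\cE$ be the event that all $J_h$ and $J_h'$ vanish. By Lemma~\ref{lem:node}, $P(\cE^c)=O(Hq)$, and on $\cE$ the margin is $\langle B^\top(X+\xi),B^\top(X+\xi')\rangle$. The four sign changes $(\pm\xi,\pm\xi')$ preserve both $\cE$ and the joint law. The average of the four margins is $\|B^\top X\|^2$. By \eqref{eq:fix} this is at most $\|X\|^2$, because $UU^+$ is an orthogonal projection. As $\ell$ is positive, convex and decreasing,
\[
L_0^{+1}\ge\E\big[1_\cE\,\ell(\|X\|^2)\big]\ge\E\,\ell(\|X\|^2)-P(\cE^c)\log2.\qedhere
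\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:reduce} with $s=0$ and Lemma~\ref{lem:opt} give the second formula in \eqref{eq:both}. By Lemma~\ref{lem:reduce} and convexity, $L^y_\epsilon-L_0^y=\Gamma+O(\eta)$, where
\[
\epsilon\,\E\big[|\ell'(yX^\top X')|\,\|BX'\|\big]\le\Gamma\le\tau^2\epsilon\,\E\|BX'\|.
\]

\emph{Similar pairs.} Since $X^\top BX=\|X\|^2$, we have $\|X\|\le\|BX\|\le\kappa\|X\|$. Also $\E\|X\|^2=\Theta(1)$ and $\E\|X\|^4=O(1)$. By the Paley--Zygmund and Markov inequalities, $\|X\|$ lies between two positive constants with probability bounded below. Hence both bounds on $\Gamma$ are $\Theta(\epsilon)$. This proves \eqref{eq:both} for $y=1$, and \eqref{eq:sim}.

\emph{Dissimilar pairs.} Replacing $X'$ by $-X'$ preserves the joint law and $\|BX'\|$. Since $|\ell'(t)|+|\ell'(-t)|=\tau^2$, the lower bound on $\Gamma$ is exactly half the upper bound. This proves \eqref{eq:both} for $y=-1$. By independence,
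\[
\epsilon\,\E\|BX'\|\le\epsilon\sqrt{\E X_1^2\cdot\E\|B\|_F^2}=O(d^{-1/2}).
\]
This is $O(\psi)$, and so are $\epsilon k^{3/2}/d=O(k/d)$ and $\epsilon\alpha^2\sqrt d=o(d^{-1/2})$. Thus \eqref{eq:dis} follows.
\end{proof}

One may read the original hypothesis $|\cX|=\Theta(k)$ as conditioning each feature vector on an event, of probability bounded below, that concerns its support. The proof covers this reading as well. Our upper bounds on means of non-negative variables lose only a constant factor, the sign symmetries and the independence of the noise are unaffected, and $\|X\|^2\ge|\cX|/k$ replaces the Paley--Zygmund inequality.

\section{Proof for the Propositions}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:terms}]
Expectations are over $X'$. By \eqref{eq:fix}, row $i$ of $B$ is $e_i^\top$ for $i\in\cX$. Hence
\[
\E\|BX'\|\ge\E\|X'_\cX\|\ge k^{-1/2}\big(1-(1-p)^{|\cX|}\big)=\Omega(k^{3/2}/d),
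\]
because $p|\cX|=\Theta(k^2/d)=O(1)$.

Suppose $\alpha>0$. For $i\notin\cX$, put $V_i=\sum_{j\notin\cX\cup\{i\}}B_{ij}X_j'$. Then $\E V_i^2=\Theta(\alpha^4)$ and $\E V_i^4\le3(\E V_i^2)^2+O(d\alpha^8\,\E X_1'^4)=O(\alpha^8)$. As in the classical proof of Khintchine's inequality, H\"older's inequality gives
\[
\E|V_i|\ge(\E V_i^2)^{3/2}/(\E V_i^4)^{1/2}=\Omega(\alpha^2).
\]
The rest of $(BX')_i$ is centered and independent of $V_i$, so $\E|(BX')_i|\ge\E|V_i|$. Therefore $\E\|BX'\|\ge d^{-1/2}\,\E\|BX'\|_1=\Omega(\alpha^2\sqrt d)$.

For the upper bound, split $X'$ into its parts on $\cX$ and $\cX^c$:
\[
\E\|BX'\|\le\kappa|\cX|\,\E|X_1'|+(\E X_1'^2)^{1/2}\,\|B_{:,\cX^c}\|_F=O(r).
\]
Here we used $|X_1'|\le\sqrt k\,X_1'^2$ and $\|B_{:,\cX^c}\|_F^2=O(d^2\alpha^4+dr^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $k=\lceil\log^2d\rceil$, $m=2$ and $H=kd$, so that $\psi\to0$. Let $X_i$ take each of the values $\pm k^{-1/2}$ with probability $k/(2d)$, and be $0$ otherwise. Put $\beta=(k\log d)^{-1/2}$. For $t\in(0,1]$, use $k$ copies of each of the following nodes $(U_h,b_h)$:
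\[
(e_1+e_2,\ \beta),\qquad(e_1+(1+t)e_2,\ 3\beta),\qquad(e_i,\ \beta)\quad(3\le i\le d).
\]
This network is in $\cM$ and has rank $d$. The matrix $B$ is the coordinate projection onto those blocks among $\{1,2\},\{3\},\dots,\{d\}$ that meet $\cX$. So \eqref{eq:alpha} holds with $\alpha=0$.

The distinct columns of $U$ form a basis, so $f=B(z)^\top z$ solves $U^\top f=\sigma(U^\top z,b)$ exactly. If $z$ is within $\beta/4$ of $\pm2\beta e_1$, only the copies of the first node are activated, and
\[
f=(z_1+z_2)\big((1+1/t)e_1-e_2/t\big),\qquad|z_1+z_2|>\beta.
\]
Consider the event that $\|Z-2\beta e_1\|\le\beta/8$ and $\|Z'+2y\beta e_1\|\le\beta/8$. Its probability $c_d$ does not depend on $t$, and is positive because the noise is Gaussian. For large $d$ we have $\epsilon\le\beta/8$, so on this event the attacked margin is at most $-\beta^2/t^2$. Hence $L_\epsilon^y\ge c_d\tau^2\beta^2/t^2$. The number $\inf_\cM L_0^y$ is finite and does not depend on $t$. Choosing $t=t_d$ small enough finishes the proof.
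\end{proof}

\end{document}
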